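# Where and Who, in Unequal Numbers: A Log-Density Approximation for Amphibious Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *Amphibious Influence Maximization* (AIM), an advertiser picks $b_c$ of $n_c$ content providers and $b_v$ of $n$ users. Influence passes from the chosen providers, through the chosen users, into a social network. Known polynomial-time algorithms either need a provider–user matrix of constant rank or lose a factor of order $b_c$.

We give a randomized algorithm for arbitrary matrices, under any diffusion model whose reverse reachable sets can be sampled efficiently. For fixed $\epsilon>0$, it runs in expected polynomial time and loses a factor $O(\Gamma\cdot(n_c+n)^\epsilon)$, where $\Gamma$ is an explicit function of the two layer sizes and the two budgets. For all budgets, $\Gamma\le(n_cn)^{1/8}$. If $n$ is polynomial in $n_c$, then $\Gamma$ is polynomially smaller than $n_c^{1/3}$. For example, $\Gamma\le n_c^{0.281}$ when $n\le n_c^2$. The guarantee extends to every monotone submodular function of provider–user pairs given by a value oracle.

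We also prove a matching integrality gap for every constant level of the Sherali–Adams hierarchy. It holds whenever the budgets are equal, and the budgets and size-to-budget ratios grow as fixed positive powers.

## 1 INTRODUCTION

An advertiser must decide where a message appears and who is invited to pass it on. These decisions interact, since a provider is valuable only if it reaches the chosen users. Chen et al. [6] formalized the joint decision as the AIM problem. They proved that no constant-factor approximation exists unless P = NP, and gave a constant-factor algorithm whose time is exponential in the rank of the provider–user matrix. Lin and Lui [13] removed the rank restriction. Their algorithm AIM-α enumerates sets of $\alpha$ providers and loses a factor $O(b_c/\alpha)$.

What can be guaranteed at arbitrary rank when the budgets are large? AIM contains the bipartite Densest $k$-Subgraph (DkS) problem [6], so one benchmark is the $N^{1/4+\epsilon}$ ratio for DkS on $N$ vertices [1]. However, users far outnumber providers in every dataset of [13]. Already at $n=n_c^2$, the benchmark is $\sqrt{n_c}$. That ratio is reached by taking the better of AIM-1 and a random choice of providers. We need an algorithm that exploits the imbalance between the layers.

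**Contributions.** Let $N=n_c+n$ and $b=\min\{b_c,b_v\}$. Let $D_1\le D_2$ be the two numbers $n_c/b_c$ and $n/b_v$. Put $\Gamma=1$ if $b=1$, and otherwise

$$
\lambda=\frac{\ln b}{\ln (bD_2)},\qquad
\Gamma=\min_{h=1,2,\dots}\ \max\Big\{D_1,\ \big(D_1D_2^{\,h-1}\big)^{\lambda}\Big\}^{1/h}. \tag{1}
$$

Our main result, Theorem 5.5, is an $O(\Gamma N^\epsilon)$-approximation for AIM. It applies to every diffusion model with efficiently samplable reverse reachable sets, including Independent Cascade and Linear Threshold. The following bounds hold for all budgets (Corollary 5.6).

| Layer sizes | Upper bound on $\Gamma$ |
|---|---|
| arbitrary | $b^{\,1-\ln b/\ln N}$ and $(n_cn)^{1/8}$ |
| $n\le n_c^2$ | $n_c^{0.281}$ |
| $n\le n_c^3$ | $n_c^{0.303}$ |
| $n\le n_c^\nu$, $\nu\ge2$ | $n_c^{1/\Lambda}$, where $\Lambda=\frac12\big(3+\sqrt{9+8/(\nu-1)}\big)>3$ |

When $D_1=D_2$, formula (1) is the bound of [1]. For general $D_1<D_2$, we know of no earlier algorithm attaining it, even when the objective merely counts edges.

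Theorem 6.1 shows that (1), including its minimum over integers, also arises as an integrality gap for every constant level of the Sherali–Adams hierarchy. This limits a family of relaxations and is not a hardness theorem. Our results are theoretical: the running time has exponent $O(1/\epsilon^2)$.

**Paper organization.** Section 2 gives background, and Section 3 defines the problem. Section 4 presents the basic subroutine, and Section 5 the full algorithm. Section 6 proves the integrality gap. Sections 7 and 8 discuss related work and conclude.

## 2 BACKGROUND

### 2.1 Influence maximization

Let $\sigma(S)$ be the expected number of users influenced by a seed set $S\subseteq V$ [11]. A *reverse reachable set* (RR-set) [3] is a random set $R\subseteq V$ that contains a uniformly random root and satisfies $\sigma(S)=n\Pr[R\cap S\ne\emptyset]$ for all $S$. As in [13], we assume that RR-sets can be sampled efficiently.

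We use the following fact repeatedly. Under a cardinality constraint, the greedy algorithm obtains at least a $1-1/e$ fraction of the maximum of a nonnegative monotone submodular function [14].

### 2.2 The log-density method

Bhaskara et al. [1] search for a dense subgraph by maintaining a candidate set. A *backbone* step replaces the set by its neighborhood. A *hair* step intersects it with the neighborhood of a guessed vertex. Unless a dense subgraph appears, the share of the set belonging to the optimum eventually exceeds one, which is impossible.

We follow this plan. In an unbalanced graph, a backbone step toward one side costs much more than a step toward the other. We therefore add an excursion: step to the cheap side, attach several hairs, and return *inside the previous candidate set*. The main difficulty is to show that the return keeps enough vertices of the optimum.

## 3 PROBLEM DEFINITION

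**Definition 3.1 (AIM [6]).** We are given providers $C$, a social network on users $V$, a matrix $M\in[0,1]^{C\times V}$, and budgets $1\le b_c\le n_c$ and $1\le b_v\le n$. Given $X\subseteq C$ and $Y\subseteq V$, each $v\in Y$ independently becomes a seed with probability $1-\prod_{c\in X}(1-M_{cv})$. Let $\sigma(X,Y)$ be the expected spread of these seeds. Maximize $\sigma(X,Y)$ subject to $|X|\le b_c$ and $|Y|\le b_v$.

**The pair problem.** We solve a more general problem. There are two sides $V_1,V_2$ with budgets $k_1,k_2$, ordered so that $D_i=|V_i|/k_i$. A value oracle gives a monotone submodular function $f$ on subsets of $V_1\times V_2$, with $f(\emptyset)=0$. Define

$$\operatorname{cost}(X,Y)=\max\{|X|/k_1,\ |Y|/k_2\}.$$

The goal is to maximize $f(X\times Y)$ subject to cost at most one. We denote the optimum by OPT.

We write $f(e\mid P)=f(P\cup\{e\})-f(P)$, $k^*=\max\{k_1,k_2\}$ and $i'=3-i$. Thus $bk^*=k_1k_2$. Pairs are viewed as undirected edges, and $H(v)$ is the neighborhood of $v$ in a graph $H$.

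**Lemma 3.2 (Reduction).** *From $O(n(n+\log(1/\delta)))$ RR-sets one can build an efficiently computable $f$ as above such that, with probability at least $1-\delta$, all $X,Y$ satisfy $\frac12\sigma(X,Y)\le f(X\times Y)\le\frac32\sigma(X,Y)$.*

*Proof.* An RR-set meets any nonempty $S$ with probability at least $1/n$. By Chernoff and union bounds, the sample $\mathcal R$ estimates every $\sigma(S)$ within relative error $1/2$. Put

$$f(P)=\frac n{|\mathcal R|}\sum_{R\in\mathcal R}\Big(1-\prod_{(c,v)\in P,\ v\in R}(1-M_{cv})\Big).$$

Each summand is monotone and submodular. Moreover, $f(X\times Y)$ is the expectation of the estimated spread of the random seed set. □

For $b\ge2$, write $a=\ln b$, $\Delta_i=\ln D_i$ and $g=\ln\Gamma$. Note that $b^{1-\lambda}=D_2^\lambda$. The next lemma is proved in the appendix.

**Lemma 3.3 (The ratio).** *The minimum in (1) is attained. Its least minimizer $m$ satisfies $m\le\Delta_1/a+2$ and*

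$$\Gamma^{m-1}\le D_1\le\Gamma^m,\qquad D_1^\lambda D_2^{(m-1)\lambda}\le\Gamma^m,\qquad \Gamma\le D_2^\lambda. \tag{2}$$

*For every integer $h\ge1$ and every $x\le g$,*

$$x\le \Delta_1/h+\Delta_2\max\{0,\ 1-x/a-1/h\}, \tag{3}$$

*with strict inequality if $x<g$.*

## 4 A BASIC SUBROUTINE

Fix a target $U>0$. A *piece* is a pair of nonempty sets $(X,Y)$ with cost at most one and

$$f(X\times Y)\ge \tfrac U2\operatorname{cost}(X,Y).$$

Our solution will be assembled from pieces.

Fix also a weight $0<\omega\le U/k^*$, and put

$$\tau=U/\omega\ge k^*,\qquad t_i=\tau/k_i,\qquad \ell=\lfloor\log_2N\rfloor+1.$$

A graph $F$ is *certified* if $f(F')\ge2\omega|F'|$ for every $F'\subseteq F$. The subroutine `Thin` finds either a piece or a sparse graph that nearly contains every small certified graph.

**Lemma 4.1 (`Thin`).** *Given nonempty $S\subseteq V_i$ and $\theta\in[1/b,1]$, `Thin`$(S,\theta)$ runs in expected polynomial time. It returns either a piece or a graph $H$ between $S$ and $V_{i'}$ with the following properties.*

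*(a) Every $v\in V_{i'}$ has $|H(v)|\le32t_i|S|/(\theta k_{i'})$.*

*(b) If $A\subseteq S$ and $B\subseteq V_{i'}$ have cost at most $\theta$, and $F\subseteq A\times B$ is certified, then $|F\setminus H|\le6\ell\theta\tau$.*

*Proof.* The argument is symmetric, so take $i=1$. Put $\kappa_j=\lfloor\theta k_j\rfloor\ge\theta k_j/2$ and $p_0=\theta\tau/(\kappa_1\kappa_2)\ge N^{-2}$. Start with $T=V_2$ and $H=\emptyset$.

*One trial.* Draw $\kappa_1$ vertices of $S$ and $\kappa_2$ vertices of $T$, independently and uniformly. They form a $\kappa_1\times\kappa_2$ array of pairs. If the array has value at least $\theta U$, return it as a piece.

Let $X,Y$ consist of all draws except the last one on each side. Call $(u,v)\in S\times T$ *useful* if

$$f\big((u,v)\ \big|\ (X\times Y)\cup(\{u\}\times Y)\cup(X\times\{v\})\big)\ge\omega.$$

Accept the trial if at most a $4p_0$ fraction of $S\times T$ is useful. Otherwise repeat.

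To bound the number of trials, call a cell *essential* if its marginal value given all other cells is at least $\omega$. By submodularity, an array of value below $\theta U$ has fewer than $\theta\tau$ essential cells. By symmetry, the probability that a given cell is essential equals the expected useful fraction. This expectation is therefore at most $p_0+\Pr[\text{piece}]$. Either $\Pr[\text{piece}]\ge p_0$, or Markov's inequality shows that we stop with probability at least $1/2$. Thus $O(N^2)$ trials suffice in expectation.

*One round.* After acceptance, greedily choose $\kappa_1$ vertices of $V_1$ against $Y$, and $\kappa_2$ vertices of $V_2$ against $X$. If either value is at least $\theta U$, return that piece. Otherwise,

$$f(A\times Y)<2\theta U\quad\text{and}\quad f(X\times B)<2\theta U$$

for all $A,B$ as in (b).

At least half the vertices of $T$ lie in at most $8p_0|S|$ useful pairs each. Add their useful pairs to $H$ and remove these vertices from $T$. After at most $\ell$ rounds, $T$ is empty. Since $8p_0\le32t_1/(\theta k_2)$, part (a) follows.

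For (b), let $P$ be the union of $X\times Y$, $A\times Y$ and $X\times B$ over all rounds. Then $f(P)\le6\ell\theta U$. Every pair $e\in F'=F\setminus H$ has $f(e\mid P)<\omega$. Hence

$$2\omega|F'|\le f(F')\le f(P)+\omega|F'|,$$

which proves (b). □

Only the running time is random. Properties (a) and (b) hold whenever a graph is returned.

## 5 APPROXIMATION ALGORITHM

### 5.1 Algorithm design

Fix $\epsilon\in(0,1]$. We assume that $N$ is large in terms of $\epsilon$, since smaller instances can be solved exhaustively. Put

$$L=N^{\epsilon/4},\qquad \gamma=\Gamma L^3,\qquad W=16\ell\gamma.$$

The symbols $\lesssim$ and $\gtrsim$ hide factors $O_\epsilon(\ell^{O(1)})$, which are $o(L)$.

**Algorithm 1: `FindPiece`$(f,U)$**

1. For each vertex on a side with budget $b$, greedily choose $\lfloor k^*/b\rfloor$ vertices of the other side against it. Return any piece obtained.
2. For each $\omega=2^hU/(k_1k_2)$ with $h$ an integer and $1\le2^h\le b$, do Lines 3–4. Stop as soon as `Thin` returns a piece.
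3. Compute $H_0=$ `Thin`$(V_1,1)\ \cap$ `Thin`$(V_2,1)$.
4. Starting from $V_1$, $V_2$ and all singletons, execute every sequence of at most $\lceil25/\epsilon^2\rceil$ operations. An operation may use the starting sets and any earlier sets in its sequence. There are two kinds.
   - *Cut.* Choose nonempty $S\subseteq V_i$, a vertex $v\in V_{i'}$, and a multiple $\theta\in[1/b,1]$ of $1/k_1$ or $1/k_2$. Produce the neighborhood of $v$ in `Thin`$(S,\theta)$.
   - *Filter.* Choose sets $S,T$ on opposite sides and integers $1\le x\le y\le N$. Produce $\{u\in S:\ x\le|H_0(u)\cap T|\le y\}$.
5. Report failure.

For each $\omega$, outputs of `Thin` are stored, so each input determines one graph. There are $N^{O(1/\epsilon^2)}$ sequences. We call the starting sets and the sets produced in Line 4 *listed*.

**Theorem 5.1 (`FindPiece`).** *If $\mathrm{OPT}\ge WU$, then `FindPiece` returns a piece.*

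Sections 5.2–5.4 prove this theorem. Suppose throughout that $\mathrm{OPT}\ge WU$ and that the algorithm fails.

### 5.2 The hidden graph

Order the pairs of an optimal product set. Let $\mu_e$ be the marginal value of $e$ given its predecessors. These numbers sum to OPT, and submodularity gives $f(F')\ge\sum_{e\in F'}\mu_e$ for every subset $F'$.

Since Line 1 failed, a vertex on the side with budget $b$, together with any $\lfloor k^*/b\rfloor$ partners, has value below $U/b$. Such a vertex therefore lies in fewer than $\lfloor k^*/b\rfloor$ pairs with $\mu_e\ge2U/k^*$, and their total weight is below $U/b$. All these heavy pairs thus weigh less than $U$. The pairs with $\mu_e<2U/(k_1k_2)$ weigh at most $2U$.

Consequently, for some $\omega$ in Line 2, at least $(W-3)\tau/(4\ell)$ pairs have $2\omega\le\mu_e<4\omega$. Fix this $\omega$. These pairs form a certified graph. By Lemma 4.1(b), intersecting it with $H_0$ removes at most $12\ell\tau$ edges, leaving more than $2\gamma\tau$.

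Repeatedly delete a vertex of $V_i$ whose degree is below $\gamma t_i$. This removes at most $\gamma\tau$ edges for each side. We obtain a nonempty certified graph $F\subseteq H_0$, with at most $k_i$ vertices in $V_i$.

For every vertex $u\in V_i$ of $F$, fix a set $\operatorname{Out}(u)$ of exactly $d_i=\lceil\gamma t_i\rceil$ neighbors in $F$. Lemma 4.1(a) and $\tau\ge k^*$ give

$$|H_0(u)|\le32D_{i'}t_i\quad(u\in V_i),\qquad t_1/k_2\ge1/b. \tag{4}$$

Since $d_1\le k_2$, we have $\gamma\le b$. In particular $b\ge L^3$, so Lemma 3.3 applies and $m\le2/\epsilon+2$. Since $d_2\le32D_1t_2$, we have $\Gamma<D_1$, so $m\ge2$.

### 5.3 Attaching several hairs

Let $A$ be a nonempty set of vertices of $F$ in $V_1$. A *$j$-star of $A$* is a pair $(u,\pi)$ with $u\in A$ and $\pi\in\operatorname{Out}(u)^j$. There are $|A|d_1^j$ of them.

A tuple $\pi$ is *thick for $A$* if it occurs in at least $Lt_2$ stars of $A$. The empty tuple is thick by convention, and a star is thick if its tuple is. Every prefix of a thick tuple is thick.

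**Lemma 5.2 (Stars).** *Let $A\subseteq S\subseteq V_1$, where $S$ is listed with at least $j$ operations to spare. For every thick $j$-tuple $\pi$ there is a set $S_\pi\subseteq S$, either empty or obtained by $j$ cuts, such that*

$$\sum_\pi|S_\pi|\le(32t_1)^j|S|.$$

*Moreover, the thick stars $(u,\pi)$ with $u\notin S_\pi$ form at most a $12\ell j/L$ fraction of all $j$-stars.*

*Proof.* We use induction, with $S_\emptyset=S$. For a thick $j$-tuple $\pi$, put

$$A_\pi=\{u\in A\cap S_\pi:\ \pi\in\operatorname{Out}(u)^j\},\qquad B_\pi=\{v:\ \pi v\text{ is thick}\}.$$

If either set is empty, let every $S_{\pi v}$ be empty. Otherwise let $\theta=\operatorname{cost}(A_\pi,B_\pi)\in[1/b,1]$, and let $S_{\pi v}$ be the neighborhood of $v$ in `Thin`$(S_\pi,\theta)$. Since $|B_\pi|\le\theta k_2$, Lemma 4.1(a) gives

$$\sum_{v\in B_\pi}|S_{\pi v}|\le32t_1|S_\pi|.$$

By Lemma 4.1(b), this call misses at most $6\ell(t_1|A_\pi|+t_2|B_\pi|)$ edges of $F\cap(A_\pi\times B_\pi)$. Counting stars gives

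$$\sum_\pi|A_\pi|\le|A|d_1^j,\qquad \sum_\pi|B_\pi|\le\frac{|A|d_1^{j+1}}{Lt_2}.$$

So the newly missed stars form at most a $6\ell(1/\gamma+1/L)\le12\ell/L$ fraction of the $(j+1)$-stars. Extending the previously missed stars does not increase their fraction. □

The next lemma will prevent an excursion from returning to too few vertices.

**Lemma 5.3 (Few common neighbors).** *For each vertex $v\in V_2$ of $F$, at most a $13\ell m/L$ fraction of the $(m-1)$-stars of $\operatorname{Out}(v)$ are thick for $\operatorname{Out}(v)$.*

*Proof.* One filter lists $S=H_0(v)$. Apply Lemma 5.2 with $A=\operatorname{Out}(v)$. By (4) and (2), the fraction of stars that are thick and satisfy $u\in S_\pi$ is at most

$$\frac{(32t_1)^{m-1}\cdot32D_1t_2}{d_1^{m-1}d_2}\le\frac{32^mD_1}{\gamma^m}\le\frac1L.$$

Add the fraction that Lemma 5.2 allows to be missed. □

### 5.4 Improving a candidate set

A *state* is a pair $(S,A)$, where $S\subseteq V_2$ is listed and $A\subseteq S$ is a nonempty set of vertices of $F$. Its parameters are

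$$p=|A|/k_2\le1,\qquad q=|S|/|A|\ge1.$$

We use two ways of selecting a state.

*Averaging.* Suppose that at most $\Pi$ pairs of sets $A_\pi\subseteq S_\pi$ satisfy $\sum|A_\pi|\ge x>0$ and $\sum|S_\pi|\le y$. Then some pair has $|A_\pi|\ge x/(2\Pi)$ and $|S_\pi|/|A_\pi|\le2y/x$. Indeed, the pairs violating the first condition contribute at most $x/2$ to the first sum.

*Extraction.* Let $S\subseteq V_2$ and at most $\Pi$ sets $T_\pi\subseteq V_1$ be listed. Let $E_\pi\subseteq F\cap(T_\pi\times S)$ be graphs, not all empty, in each of which every vertex of $V_2$ has degree below $Lt_2$. Then one filter gives a state with

$$p'\gtrsim\frac{\sum_\pi|E_\pi|}{\Pi Lt_2k_2},\qquad
q'\lesssim\frac{\sum_\pi|H_0\cap(T_\pi\times S)|}{\sum_\pi|E_\pi|}. \tag{5}$$

To see this, group the pairs $(\pi,v)$ by the degree of $v$ in $E_\pi$. Some dyadic range $[\zeta,2\zeta)$, with $\zeta<Lt_2$, accounts for a $1/\ell$ share of the edges. For each $\pi$, the vertices in this range lie in $\{v\in S:|H_0(v)\cap T_\pi|\ge\zeta\}$. That set has at most $|H_0\cap(T_\pi\times S)|/\zeta$ elements. Averaging gives (5).

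**Lemma 5.4 (Growth).** *From a state $(S,A)$ listed with $m+1$ operations to spare, at most $m+1$ operations give a state satisfying one of the following, where $0\le j\le m-2$:*

$$
\begin{aligned}
\text{(A)}\quad&p'\gtrsim \frac{p\gamma^m}{Lb^{m-1}},&&q'\lesssim \frac{qD_1}{\gamma^m};\\
\text{(B)}\quad&p'\gtrsim \frac{p\gamma^{j+2}}{Lb^{j}},&&q'\lesssim \frac{qD_1D_2}{\gamma^{j+2}};\\
\text{(C)}\quad&p'\gtrsim \frac{p\gamma^m}{Lb^{m-1}},&&q'\lesssim \frac q\gamma.
\end{aligned}
$$

*Proof.* Consider the $|A|d_2$ edges $(u,v)$ with $v\in A$ and $u\in\operatorname{Out}(v)$. Classify each endpoint $u$ by two numbers: how many of these edges contain it, and $|H_0(u)\cap S|$. Some pair of dyadic ranges $[\beta,2\beta)$ and $[\beta',2\beta')$, with $\beta\le\beta'$, accounts for a $1/\ell^2$ share of the edges. Call these edges $E_1$, and call their endpoints in $V_1$ the set $A_1$.

One filter lists

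$$S_1=\{u\in V_1:\ \beta'\le|H_0(u)\cap S|<2\beta'\}\supseteq A_1.$$

By construction and (4),

$$|E_1|\ge\frac{|A|d_2}{\ell^2},\qquad \beta|A_1|\le|E_1|\le2\beta|A_1|,\qquad \beta'|S_1|\le32D_1t_2|S|. \tag{6}$$

Apply Lemma 5.2 to $(S_1,A_1)$. Let $\phi_j$ be the fraction of $j$-stars of $A_1$ that are thick, so $\phi_0=1$. There are at most $k_2^j$ thick $j$-tuples.

**Case 1: $\phi_{m-1}\ge1/2$.** At least a third of the $(m-1)$-stars $(u,\pi)$ are thick and satisfy $u\in S_\pi$. Extend each of them by every $v$ with $(u,v)\in E_1$. This gives at least $|E_1|d_1^{m-1}/6$ triples $(v,u,\pi)$.

Discard a triple if $\pi$ is thick for $\operatorname{Out}(v)$. By Lemma 5.3, we discard at most $(13\ell m/L)|A|d_2d_1^{m-1}$ triples. By (6), the number remaining is $\gtrsim|A|d_2d_1^{m-1}$.

Let $E_\pi\subseteq S_\pi\times S$ consist of the edges $(u,v)$ of the remaining triples with tuple $\pi$. By the discarding rule, every $v$ has degree below $Lt_2$ in $E_\pi$. Also,

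$$\sum_\pi|H_0\cap(S_\pi\times S)|\le2\beta'(32t_1)^{m-1}|S_1|\lesssim D_1t_1^{m-1}t_2|S|.$$

Apply (5) with $\Pi=k_2^{m-1}$. Since $d_i\ge\gamma t_i$ and $d_1/k_2\ge\gamma/b$, we obtain (A).

**Case 2: $\phi_{m-1}<1/2$.** Some $j\le m-2$ has $\phi_j-\phi_{j+1}\ge1/(2m)$. For each thick $j$-tuple $\pi$, let $E_\pi$ contain the edges $(u,v)$ such that $(u,\pi v)$ is a star of $A_1$, $u\in S_\pi$, and $\pi v$ is not thick. Every $v$ has degree below $Lt_2$ in $E_\pi$. Lemma 5.2 and (4) give

$$\sum_\pi|E_\pi|\gtrsim|A_1|d_1^{j+1},\qquad
\sum_\pi|H_0\cap(S_\pi\times V_2)|\lesssim D_2t_1^{j+1}|S_1|.$$

By (6), $|A_1|\gtrsim|A|d_2/\beta$ and $|S_1|/|A_1|\lesssim qD_1/\gamma$. Applying (5) with $V_2$ in place of $S$ gives a state with

$$p'\gtrsim\frac{t_1}{\beta}\cdot\frac{p\gamma^{j+2}}{Lb^j},\qquad q'\lesssim\frac{qD_1D_2}{\gamma^{j+2}}. \tag{7}$$

If $\beta\le12\ell t_1$, this is (B).

Suppose instead that $\beta>12\ell t_1$. Put $\theta=\operatorname{cost}(A_1,A)$. By (6),

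$$\theta\tau=\max\{t_1|A_1|,\ t_2|A|\}\le|E_1|/(12\ell).$$

Thus $H=$ `Thin`$(S,\theta)$ contains at least half of $E_1$, and $\sum_{u\in A_1}|H(u)|\le32t_2|S|$. Averaging over $u\in A_1$ gives a state, obtained by one cut, with

$$p''\ge\frac{\beta}{4k_2}\ge\frac{\beta}{4bt_1},\qquad q''\lesssim q/\gamma.$$

The state in (7) has $p'\le1$, so $\beta/t_1\gtrsim p\gamma^{j+2}/(Lb^j)$. Finally, $\gamma\le b$ and $j+2\le m$ imply $\gamma^{j+2}/b^{j+1}\ge\gamma^m/b^{m-1}$. Hence $(p'',q'')$ satisfies (C). □

*Proof of Theorem 5.1.* Give each state the potential

$$\Phi=p^{1-\lambda}q^{-\lambda}\le1.$$

First evaluate the three outcomes with $\Gamma$ in place of $\gamma$, omitting $L$ and the hidden factors. Recall that $b^{1-\lambda}=D_2^\lambda$.

- Outcome (A) multiplies $\Phi$ by $\Gamma^m/(D_1^\lambda D_2^{(m-1)\lambda})$, which is at least one by (2).
- Outcome (B) multiplies it by $\Gamma^{j+2}/(D_1^\lambda D_2^{(j+1)\lambda})$. This is no smaller, because $\Gamma\le D_2^\lambda$.
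- Outcome (C) is no worse than (A), because $1/\Gamma\le D_1/\Gamma^m$.

Restoring $\gamma=\Gamma L^3$ gains a factor of at least $L^3$, while the omitted factors cost less than $L^2$. So each application of Lemma 5.4 multiplies $\Phi$ by at least $L$.

Start with $S=A=\{v\}$ for a vertex $v\in V_2$ of $F$, so that $\Phi\ge1/N$. After $\lfloor4/\epsilon\rfloor+1$ applications we have $\Phi>1$, a contradiction. At most $(m+1)(4/\epsilon+1)\le25/\epsilon^2$ operations were used. □

### 5.5 Performance analysis

**Theorem 5.5 (Main theorem).** *Fix $\epsilon\in(0,1]$. The pair problem has an $O(\Gamma N^\epsilon)$-approximation algorithm using $N^{O(1/\epsilon^2)}$ steps and oracle calls in expectation.*

*Consequently, if RR-sets can be sampled in polynomial time, then for every matrix $M$ one can find an $O(\Gamma N^\epsilon)$-approximate AIM solution with probability at least $1-\delta$. The expected time is polynomial in the input length and $\log(1/\delta)$.*

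*Proof.* Let $f_0$ be the largest value of a single pair, so $f_0\le\mathrm{OPT}\le N^2f_0$. We may assume $f_0>0$. By trying $O(\log N)$ targets and keeping the best result, we may assume $2WU\le\mathrm{OPT}\le4WU$.

Let $P$ be the union of the product sets of the pieces found so far. Repeatedly call `FindPiece` on the function $f(\,\cdot\,\cup P)-f(P)$. Stop when $f(P)\ge U$ or the total cost reaches one. Before then, the residual optimum is at least $\mathrm{OPT}-U\ge WU$, so every call succeeds. Each piece costs at least $1/b$, so there are at most $b$ calls.

At the end, $f(P)\ge U/2$. The last piece is feasible, and so is the union of the vertex sets of all earlier pieces. By subadditivity and monotonicity, one of these two solutions has value at least $U/4\ge\mathrm{OPT}/(16W)$. Finally, $W=O(\Gamma N^\epsilon)$, and Lemma 3.2 transfers the result to AIM. □

**Corollary 5.6 (Explicit bounds).** *For all budgets, $\Gamma\le b^{1-\ln b/\ln N}$ and $\Gamma\le(n_cn)^{1/8}$. If $n\le n_c^\nu$ with $\nu\ge2$, then $\Gamma\le n_c^{1/\Lambda}$, where $\Lambda>3$ solves $\Lambda(\Lambda-3)=2/(\nu-1)$.*

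The proof is in the appendix.

## 6 A MATCHING INTEGRALITY GAP

Take a social network without edges, budgets $b_c=b_v=k$, and $M$ equal to $1/k$ times the adjacency matrix of a bipartite graph $H$. For feasible $(X,Y)$, the quantity $k\sigma(X,Y)$ is within a factor two of the number of edges between $X$ and $Y$.

**The relaxation.** Level $r\ge2$ of the Sherali–Adams hierarchy has a variable $y_S$ for each vertex set with $|S|\le r$. For disjoint $S,T$ with $|S|+|T|\le r$, put

$$y_{S,T}=\sum_{T'\subseteq T}(-1)^{|T'|}y_{S\cup T'}.$$

Put $y_{S,T}=0$ if the sets intersect. The constraints are $y_\emptyset=1$, $y_{S,T}\ge0$, and, whenever $|S|+|T|<r$,

$$\sum_{v\in V_i}y_{S\cup\{v\},T}\le k\,y_{S,T}\quad(i=1,2),\qquad
\sum_{v\in H(u)}y_{S\cup\{v\},T}\ge d\,y_{S,T}\quad(u\in S). \tag{8}$$

The objective is $\sum_{uv\in H}y_{\{u,v\}}$. As in [1], the second family of constraints strengthens the relaxation by requiring minimum degree $d$.

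**Theorem 6.1 (Integrality gap).** *Fix $a>0$, $0<\Delta_1\le\Delta_2$, $r\ge2$ and $\epsilon>0$. For large $Z$, there is a bipartite graph with $k=\lceil Z^a\rceil$ and $|V_i|=\lceil Z^{a+\Delta_i}\rceil$ in which every $k\times k$ subgraph has $O(k\log Z)$ edges. Yet level $r$ is feasible for $d=\Gamma Z^{-\epsilon}$, with objective at least $kd$.*

*Proof.* All exponents are now in base $Z$. Let $g$ be the exponent that (1) gives for $(a,\Delta_1,\Delta_2)$, so $\Gamma=Z^{g+o(1)}$.

Include each edge independently with probability $Z^{-a}$. By Chernoff and union bounds, with high probability every $k\times k$ subgraph has $O(k\log Z)$ edges, and every vertex of $V_i$ has at least $Z^{\Delta_{i'}}/2$ neighbors.

*Weights.* Choose a positive $x\in(g-\epsilon/2,g)$ such that $\Delta_1/x$ is not an integer, and put $h=\lceil\Delta_1/x\rceil$. For a set $T$ with $v_i$ vertices in $V_i$ and $e$ induced edges, define

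$$w(T)=v_1\Delta_1+v_2\Delta_2-xe,\qquad \psi(T)=a(v_1+v_2)-(a-x)e,\qquad \chi=w+\psi.$$

For disjoint $T,B$, write $w(T\mid B)=w(T\cup B)-w(B)$, and likewise for $\psi$ and $\chi$. In these conditional quantities, $e$ counts the edges of $T\cup B$ that touch $T$.

Since $\Delta_1/h<x<g$, inequality (3) shows that

$$\eta:=\Delta_1/h+\Delta_2(1-x/a-1/h)-x>0.$$

If every vertex of $T\cap V_1$ has at least $h$ neighbors in $T\cup B$, then $v_1\le e/h$. Using $\Delta_1\le\Delta_2$, we get

$$w(T\mid B)\ge(\Delta_2/a)\,\psi(T\mid B)+\eta e. \tag{9}$$

Fix a constant $K$. By the first moment method, with high probability $\chi(T)\ge0$ whenever $|T|\le K$. We claim that these sets satisfy $w(T)\ge c|T|$, for some $c>0$ independent of $K$.

To prove the claim, delete the vertices of $T\cap V_1$ with fewer than $h$ neighbors in $T$, and then the isolated vertices. Each deletion lowers $w$ by at least $\Delta_1-(h-1)x>0$. The remainder $T'$ has at least $|T'|/2$ edges. Since $\psi(T')\ge-w(T')$, inequality (9) gives $(1+\Delta_2/a)w(T')\ge\eta|T'|/2$. The claim follows.

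*The solution.* Take $K\ge2r\max\{1,\Delta_2/c\}$ and $\delta=\epsilon/20$. For $|S|\le r$, define

$$\rho(S)=\min\{w(T):S\subseteq T,\ |T|\le K\},\qquad y_S=Z^{-\rho(S)-2\delta|S|}.$$

Let $\bar S$ be a smallest minimizer. Since $\rho(S)\le r\Delta_2$, we have $|\bar S|\le K/2$.

The function $\rho$ is monotone and $\rho(\emptyset)=0$. Hence $y_\emptyset=1$, and $y_S/2\le y_{S,T}\le2y_S$ for disjoint $S,T$ and large $Z$.

*Degrees and objective.* Let $u\in S\cap V_i$. Each neighbor $v\notin\bar S$ satisfies $\rho(S\cup\{v\})\le\rho(S)+\Delta_{i'}-x$. At least $Z^{\Delta_{i'}}/3$ neighbors lie outside $\bar S\cup T$. So the degree constraints hold for every $d\le Z^{x-3\delta}$.

Also $\sum_{u\in V_1}y_{\{u\}}\ge Z^{a-2\delta}$, so the objective is at least $kZ^{x-6\delta}$. These bounds suffice, because $Z^{x-6\delta}\ge\Gamma Z^{-\epsilon}$.

*Budgets.* Let $|S|<r$, $B=\bar S$, $v\notin B$ and $B'=\overline{S\cup\{v\}}$. The function $w$ is submodular and $w(B\cup B')\ge w(B')$. Hence $w(B\cap B')\le w(B)$, and the choice of $B$ forces $B\subseteq B'$. Put $Q=B'\setminus B$. We claim that every partition $Q=Q_0\cup Q_1$ satisfies

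$$\chi(Q_1\mid B\cup Q_0)\le a+w(Q\mid B). \tag{10}$$

Minimality of $B$ gives $w(Q_0\mid B)\ge0$, so $w(Q_1\mid B\cup Q_0)\le w(Q\mid B)$.

Next let $Q_2=Q_1\setminus\{v\}$. Minimality of $B'$ gives $w(Q_2\mid B'\setminus Q_2)\le0$. It also shows that every vertex of $Q_2\cap V_1$ has at least $h$ neighbors in $B'$. By (9), $\psi(Q_2\mid B'\setminus Q_2)\le0$. The vertex $v$ contributes at most $a$, so $\psi(Q_1\mid B\cup Q_0)\le a$. This proves (10).

Group the vertices $v\notin B$ by the isomorphism type of $B'$, with the sides and the vertices of $B$ fixed and $v$ marked. There are $O(1)$ types. By (10) and Lemma A.1, each type contains at most $Z^{a+w(Q\mid B)+\delta}$ vertices. Each of them has $y_{S\cup\{v\}}=y_SZ^{-w(Q\mid B)-2\delta}$. Therefore

$$\sum_v y_{S\cup\{v\}}\le\big(K+O(Z^{a-\delta})\big)y_S=o(k)\,y_S,$$

which implies the budget constraints. □

## 7 RELATED WORK

Our candidate sets, backbone and hair steps, and averaging argument come from Bhaskara et al. [1]. Log-density methods were later applied to minimization problems on unbalanced bipartite graphs [7, 8] and to Label Cover [10].

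For objectives that count distinct edge colors, Tirodkar and Vishwanathan [16] gave an $O(N^{1/3})$-approximation, following the cube-root bounds for Label Cover in [5]. On bipartite graphs, those objectives are special cases of our function $f$.

`Thin` is a two-sided relative of sample-and-prune for submodular maximization [12]. Assembling pieces is the usual cost-benefit greedy method, as in [4].

Sherali–Adams gaps for balanced DkS were proved in [2, 9]. The form of our fractional solution follows Chlamtáč and Manurangsi [9]. Inequality (9) is what adapts it to unequal sides.

## 8 CONCLUSION

For diffusion models with efficiently samplable RR-sets, AIM can be approximated within $O(\Gamma N^\epsilon)$ at any rank. The ratio accounts for both layer sizes and both budgets, and its exponent is matched by Sherali–Adams gaps.

We have not shown that it is optimal among all polynomial-time algorithms. Spectral methods beat log-density bounds on some random DkS instances [1], and it remains open how far they help AIM. Another open problem is to obtain comparable guarantees at the practical speeds of [13].

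## APPENDIX

**Proof of Lemma 3.3.** The logarithm of the $h$-th term of (1) is $g_h=\max\{\Delta_1/h,\ z_h\}$, where

$$z_h=\lambda\big(\Delta_2-(\Delta_2-\Delta_1)/h\big),\qquad\lambda=a/(a+\Delta_2).$$

The sequence $z_h$ is nondecreasing and at most $\lambda\Delta_2$. Moreover, $g_h=z_h$ once $h-1\ge\Delta_1/a$. So the minimum is attained, $m\le\Delta_1/a+2$, and $g\le\lambda\Delta_2$.

If $m\ge2$, then $g_{m-1}>g\ge z_{m-1}$, which forces $\Delta_1/(m-1)>g$. Thus $\Gamma^{m-1}\le D_1$. The remaining parts of (2) restate $g=g_m$.

Finally, $x\le z_h$ is equivalent to $x\le\Delta_1/h+\Delta_2(1-x/a-1/h)$, and the same holds with strict inequalities. Since $g\le g_h$, this proves (3). □

**Proof of Corollary 5.6.** We may assume $g>0$. Since $bD_2\le N$, the first bound follows from $\Gamma\le b^{1-\lambda}$. In particular, $s=1-g/a$ lies in $(0,1)$.

For the second bound, take $h=\lceil1/s\rceil$, so $s/2\le1/h\le s$. Then (3) gives $g\le s(\Delta_1+\Delta_2)/2$. Hence

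$$4g\le\frac gs+\frac g{1-s}\le\frac{\Delta_1+\Delta_2}2+a\le\frac12\ln(n_cn).$$

For the third bound, note that $a+\Delta_1\le\ln n_c$ and $a+\Delta_2\le\nu\ln n_c$. Suppose the bound fails, and rescale all logarithms so that $g=1$. Then

$$a+\Delta_1<\Lambda<3.57,\qquad a+\Delta_2<\nu\Lambda=\Lambda+\frac2{\Lambda-3}. \tag{11}$$

We have $a>1$, and (3) with $h=1$ gives $\Delta_1\ge1$.

Suppose $\Delta_1<2$. Inequality (3) with $h=2$ gives $a>2$ and $(a-2)\Delta_2\ge a(2-\Delta_1)$. Put $z=a-2$, which lies in $(0,\Lambda-3)$. Then

$$a+\Delta_2\ge\frac{a(a-\Delta_1)}{a-2}>2z+8-\Lambda+\frac{2(4-\Lambda)}z.$$

The right side decreases on this interval, because $(\Lambda-3)^2<4-\Lambda$. At $z=\Lambda-3$ it equals $\nu\Lambda$. This contradicts (11).

Suppose $\Delta_1\ge2$. Then $a<1.57$ and $\Delta_1<3$. Inequality (3) with $h=3$ gives $a>3/2$ and $(2/3-1/a)\Delta_2\ge1-\Delta_1/3$. It follows that $\Delta_1<2.07$ and $\Delta_2>10$. But now $\Lambda>7/2$, so $\nu\Lambda<8$. This again contradicts (11). □

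The last lemma is a standard extension bound (cf. [15]). We include its proof.

**Lemma A.1 (Extensions).** *Fix $\delta>0$ and a bipartite pattern with root vertices $B$ and further vertices $Q$. With $\chi$ evaluated in the pattern, put*

$$\mu=\max_{Q_0\subseteq Q}Z^{\chi(Q\setminus Q_0\mid B\cup Q_0)}.$$

*With high probability, every placement of the roots in the random graph of Section 6 has at most $Z^\delta\mu$ injective extensions that preserve the sides and all pattern edges touching $Q$.*

*Proof.* Fix a placement and a constant integer $t$. Count $t$-tuples of extensions one extension at a time. The next extension maps some $Q_0\subseteq Q$ to previously used vertices, in $O(1)$ ways, and maps the rest to new vertices. Edges touching new vertices are independent of all edges considered earlier. So each extension multiplies the expected count by $O(\mu)$, and the $t$-th moment is $O(\mu^t)$.

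By Markov's inequality, the bound fails for this placement with probability $O(Z^{-\delta t})$. There are polynomially many placements, so a sufficiently large $t$ completes the proof. □
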